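# A necessary and sufficient condition for Brillinger mixing of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary determinantal point process with real kernel $C$ is shown to be Brillinger mixing if and only if the Fourier transform of $|C|$ belongs to $L^q$ for every $2\le q<\infty$. No rate of decay is assumed. This is the sharp form of a theorem of Biscio and Lavancier, which asserts the property for all square integrable kernels and does not hold in that generality. For isotropic kernels in dimension at least two, the condition means that $C\in L^p$ for all $p>1$. In particular, the most repulsive determinantal point process is Brillinger mixing in dimension one only.

## 1 Introduction

Determinantal point processes (DPPs) describe random patterns whose points avoid one another. They go back to Macchi [12], their probabilistic theory is surveyed in [15], and their use in spatial statistics is developed in [11]. A stationary DPP on $\mathbb R^d$ is specified by one covariance function $C$, its kernel.

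A stationary point process is Brillinger mixing when all its reduced factorial cumulant measures have finite total variation. This is a classical hypothesis in central limit theorems, see [10]. Biscio and Lavancier [3, Theorem 3.2] stated that it holds for every stationary DPP with a real, symmetric, continuous and square integrable kernel. That statement has been used or quoted since, for instance in [2, 5, 13]. Heinrich [8] proved a stronger property, with factorial bounds on the total variations, for $\alpha$-determinantal processes with $C\in L^1$. Rapidly decreasing kernels are also covered by [6].

The statement in [3] turns out to be false, and the condition in [8] is not necessary. We determine exactly which kernels of the class considered in [3] give a Brillinger mixing process. Theorem 3.3 states that
$$
DPP(C)\text{ is Brillinger mixing}\iff \mathcal F(|C|)\in L^q(\mathbb R^d)\ \text{ for all }q\in[2,\infty),
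$$
where $\mathcal F$ is the Fourier transform. We know of no earlier characterization.

Sufficiency follows from the triangle inequality, and the difficulty lies in the converse. The cumulant density of order $k$ is a sum of $(k-1)!$ products of varying signs, and these could cancel. We prove, for an arbitrary real symmetric matrix, that they cannot cancel at all orders up to $3k-6$ at once. The proof combines two known tools. One is Enflo's lower bound for products of polynomials in many variables [7, 1]. The other is the hyperdeterminantal relation between principal minors [9], written in terms of cumulants as in [16].

The criterion is easy to check on standard models. The sine process, whose kernel is not integrable, is Brillinger mixing. A Bessel-type DPP of [4] with shape parameter $\sigma$ is Brillinger mixing if and only if $\sigma\ge d-1$. For kernels with power decay we also find the first order at which the total variation is infinite.

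Section 2 fixes the notation. Section 3 contains the main result, and Section 4 applies it to several families of kernels. Two proofs are deferred to Sections 5 and 6. Section 7 is an appendix on Enflo's inequality.

## 2 Preliminaries

### 2.1 Determinantal point processes

We put $\mathcal F(f)(\xi)=\int f(x)e^{2i\pi x\cdot\xi}dx$, with the usual extension to $L^2(\mathbb R^d)$. The volume of a set $D$ is $|D|$, and $B(0,R)$ is the Euclidean ball of radius $R$. We work under the assumption of [3].

**Condition $\mathcal K(\rho)$.** The function $C$ is real, even, continuous and square integrable, $C(0)=\rho>0$, and $0\le\mathcal F(C)\le1$.

By [11], there is then a stationary point process $DPP(C)$ with joint intensities
$$
\rho^{(k)}(x_1,\dots,x_k)=\det\big(C(x_i-x_j)\big)_{1\le i,j\le k},\qquad k\ge1 .
$$
The function $\mathcal F(C)$ is integrable and $|C|\le\rho$. By Plancherel's theorem,
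$$
\Big|\iint u(x)C(x-y)w(y)\,dx\,dy\Big|\le\|u\|_2\|w\|_2,\qquad u,w\in L^1\cap L^2. \tag{2.1}
$$

### 2.2 Cumulant densities and Brillinger mixing

Let $\mathcal C_k$ be the set of the $(k-1)!$ permutations of $\{1,\dots,k\}$ that consist of a single cycle. For a symmetric function $K$ of two variables, define
$$
c_k(x_1,\dots,x_k)=\sum_{\tau\in\mathcal C_k}\prod_{i=1}^kK(x_i,x_{\tau(i)}). \tag{2.2}
$$
This is a symmetric function of its $k$ arguments.

Take $K(x,y)=C(x-y)$. Sorting permutations by their cycles gives
$$
\rho^{(k)}(x_1,\dots,x_k)=\sum_{\Pi}\prod_{I\in\Pi}(-1)^{|I|-1}c_{|I|}\big((x_i)_{i\in I}\big),
$$
where $\Pi$ runs over the partitions of $\{1,\dots,k\}$. This is the relation between factorial moments and factorial cumulants. Hence the factorial cumulant measure $\gamma_{[k]}$ has density $(-1)^{k-1}c_k$, as is well known [15, 8]. The density of the reduced measure $\gamma_{[k]}^{red}$ is obtained by setting $x_k=0$, so its total variation is
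$$
V_k=\int_{\mathbb R^{d(k-1)}}|c_k(x_1,\dots,x_{k-1},0)|\,dx_1\dots dx_{k-1}.
$$

**Definition 2.1.** The process is Brillinger mixing if $V_k<\infty$ for every $k\ge2$.

We shall compare $V_k$ with the absolute integral of a single cycle,
$$
T_k=|C|^{*k}(0)=\int_{\mathbb R^{d(k-1)}}\big|C(x_1)C(x_2-x_1)\cdots C(x_{k-1}-x_{k-2})C(x_{k-1})\big|\,dx_1\dots dx_{k-1}.
$$
Note that $V_2=T_2=\|C\|_2^2$ and $V_3=2T_3$.

## 3 Main result

The argument in [3] bounds the signed mass of $\gamma_{[k]}$ on large cubes. It then appeals to the Hahn–Jordan decomposition to assert that the positive or the negative part of $\gamma^{red}_{[k]}$ is finite. However, $\gamma^{red}_{[k]}$ is a priori defined on bounded sets only, and both parts can be infinite. Theorem 3.3 below tells exactly when all orders are finite. We begin by expressing $T_k$ through $\varphi=\mathcal F(|C|)$, which is a real function in $L^2$.

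**Lemma 3.1.** Assume $\mathcal K(\rho)$. For every $k\ge2$ we have, in $[0,\infty]$,
$$
T_k\le\|\varphi\|_k^k\le\|C\|_{k/(k-1)}^k .
$$
The first inequality is an equality when $k$ is even.

*Proof.* The second inequality is that of Hausdorff and Young. For the first, let $a_R(x)=|C(x)|e^{-\pi|x|^2/R^2}$ and $\varphi_R=\mathcal F(a_R)$. As $a_R\in L^1\cap L^2$, Fourier inversion gives $a_R^{*k}(0)=\int\varphi_R^k$. This quantity increases to $T_k$ as $R\to\infty$.

The function $\varphi_R$ is the convolution of $\varphi$ with a probability density, so $\|\varphi_R\|_k\le\|\varphi\|_k$. This proves the first inequality. Moreover $\varphi_R\to\varphi$ in $L^2$, hence almost everywhere along a subsequence. For even $k$, Fatou's lemma gives $\int\varphi^k\le T_k$. ∎

The next proposition controls the cancellations in (2.2). It needs no positivity or norm assumption, and its constant does not depend on the size of the matrix. It is proved in Section 5. Throughout, $x_{k+1}=x_1$ in a cyclic product of length $k$.

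**Proposition 3.2.** For each $k\ge3$ there is a constant $\kappa_k$ such that, for every finite set $E$ and every real symmetric matrix $K$ indexed by $E$,
$$
\sum_{x\in E^k}\prod_{i=1}^k|K(x_i,x_{i+1})|\le\kappa_k\sum_{j=2}^{3k-6}\ \sum_{x\in E^j}|c_j(x)|. \tag{3.1}
$$

**Theorem 3.3.** Let $C$ satisfy $\mathcal K(\rho)$. The following statements are equivalent.

1. $DPP(C)$ is Brillinger mixing.
2. $T_k<\infty$ for every $k\ge2$.
3. $\mathcal F(|C|)\in L^q(\mathbb R^d)$ for every $q\in[2,\infty)$.

More precisely, for every $k\ge3$,
$$
\frac{V_k}{(k-1)!}\ \le\ T_k\ \le\ \kappa_k\sum_{j=2}^{3k-6}V_j, \tag{3.2}
$$
where $\kappa_k$ depends on $k$ only.

*Proof.* After a relabelling of the variables and a translation, each term of (2.2) has absolute integral $T_k$. This gives the first inequality in (3.2).

For the second, let $D=[-L,L]^d$. Apply Proposition 3.2 with $E=D\cap\varepsilon\mathbb Z^d$ and $K(x,y)=\varepsilon^dC(x-y)$. All the sums over tuples in (3.1) are then Riemann sums of continuous functions. Letting $\varepsilon\to0$, we get
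$$
\int_{D^k}\prod_{i=1}^k|C(x_i-x_{i+1})|\,dx\le\kappa_k\sum_{j=2}^{3k-6}\int_{D^j}|c_j(x)|\,dx\le\kappa_k|D|\sum_{j=2}^{3k-6}V_j,
$$
where $c_j$ now refers to the kernel $C$. Divide by $|D|$. The left-hand side becomes the integral defining $T_k$, with the additional weight
$$
\frac{|D\cap(D-x_1)\cap\dots\cap(D-x_{k-1})|}{|D|}.
$$
This weight tends to $1$ pointwise as $L\to\infty$, and Fatou's lemma completes the proof of (3.2).

Statements 1 and 2 are equivalent by (3.2). By Lemma 3.1, statement 3 implies statement 2. Conversely, statement 2 gives $\varphi\in L^k$ for all even $k$, which yields statement 3 by Hölder's inequality. ∎

The proof does not use the bounds on $\mathcal F(C)$. The factorial cumulant densities of an $\alpha$-determinantal process are $\alpha^{k-1}c_k$, see [8]. The same criterion therefore holds for every stationary $\alpha$-determinantal process with $\alpha\ne0$ and a real, even, continuous kernel in $L^2$, including permanental processes. The proof of necessity does use that the kernel is real, and we make no claim about complex Hermitian kernels.

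## 4 Applications

We first translate Theorem 3.3 into integrability conditions on $C$. We then treat kernels with power decay, where each order can be decided separately.

### 4.1 Integrability conditions

**Corollary 4.1.** Let $C$ satisfy $\mathcal K(\rho)$.

(a) If $C\in L^p$ for all $p>1$, then $DPP(C)$ is Brillinger mixing.

(b) If $DPP(C)$ is Brillinger mixing, then $\int_{B(0,R)}|C|=O(R^\varepsilon)$ as $R\to\infty$, for every $\varepsilon>0$.

(c) Suppose that $C(x)=O(|x|^{-\eta})$ for some $\eta>0$. Then $DPP(C)$ is Brillinger mixing if and only if $C\in L^p$ for all $p>1$. This applies to every isotropic kernel when $d\ge2$.

*Proof.* Part (a) follows from Lemma 3.1 and Theorem 3.3.

For (b), Plancherel's theorem and Hölder's inequality give, for every $q\in[2,\infty)$,
$$
e^{-\pi}\int_{B(0,R)}|C|\le\int|C(x)|e^{-\pi|x|^2/R^2}dx=\int\varphi(\xi)R^de^{-\pi R^2|\xi|^2}d\xi\le\|\varphi\|_q\,R^{d/q}.
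$$
The norm $\|\varphi\|_q$ is finite by Theorem 3.3.

For (c), assume Brillinger mixing and fix $p>1$. By (b), the integral of $|C|^p$ over $\{R\le|x|<2R\}$ is $O(R^{\varepsilon-\eta(p-1)})$. This is summable over dyadic $R$ if $\varepsilon$ is small. The converse is (a).

Finally, let $C$ be isotropic. The Fourier transform of the uniform law on the unit sphere is $O(|x|^{-(d-1)/2})$. Fourier inversion in polar coordinates therefore gives
$$
|C(x)|\le A_d\,|x|^{-(d-1)/2}\int\mathcal F(C)(\xi)\,|\xi|^{-(d-1)/2}d\xi
$$
for a constant $A_d$. The integral is finite because $\mathcal F(C)$ is bounded and integrable. ∎

Without a decay assumption, the condition in (a) is far from necessary. To build an example on the line, let $\psi(x)=\max(1-2|x|,0)$. Let $f=\sum_{n\in\mathbb Z}b_ne^{2i\pi n\xi}$ be even, with $0\le f\le1$ and $b_0=1/2$, and put
$$
C(x)=\sum_{n\in\mathbb Z}b_n\psi(x-n). \tag{4.1}
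$$
Since $\mathcal F(C)=f\,\mathcal F(\psi)$ and $0\le\mathcal F(\psi)\le1/2$, this kernel satisfies $\mathcal K(1/2)$. The translates of $\psi$ do not overlap, so $\varphi=f^*\mathcal F(\psi)$ with $f^*=\sum|b_n|e^{2i\pi n\xi}$.

**Corollary 4.2.** There is a Brillinger mixing DPP on $\mathbb R$ whose kernel belongs to no $L^p$ with $p<2$.

*Proof.* We use Riesz products. Choose $(\varepsilon_j)_{j\ge1}$ in $(0,1]$, belonging to $\ell^2$ but to no $\ell^p$ with $p<2$, and set
$$
P_J=\prod_{j\le J}\big(1+i\varepsilon_j\cos(2\pi3^j\xi)\big),\qquad Q_J=\prod_{j\le J}\big(1+\varepsilon_j\cos(2\pi3^j\xi)\big).
$$
We have $|P_J|\le A:=\exp(\frac12\sum\varepsilon_j^2)$. The frequencies that appear when the product is expanded are all distinct, so $P_J$ converges in $L^2(0,1)$ to an even function $P$ with $|P|\le A$. Take $f=\frac12(1+\operatorname{Im}P/A)$ in (4.1). Then $b_{3^j}=\varepsilon_j/(4A)$, so $C\notin L^p$ for $p<2$.

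Next, $0\le Q_J\le e^{S_J}$ with $S_J=\sum_{j\le J}\varepsilon_j\cos(2\pi3^j\xi)$. A lacunary series with square summable coefficients satisfies $\sup_J\int_0^1e^{qS_J}<\infty$ for every $q$, see [17, Chapter V, Section 8]. Thus $(Q_J)$ is bounded in every $L^q(0,1)$ with $q<\infty$.

For large $J$, the $n$-th Fourier coefficient of $Q_J$ is at least $|b_n|$. For an even integer $q$, the $L^q$ norm of a trigonometric polynomial with nonnegative coefficients increases with the coefficients. The partial sums of $f^*$ are therefore bounded in $L^q(0,1)$, and $f^*\in L^q(0,1)$. Since $\mathcal F(\psi)(\xi)=O(\xi^{-2})$, statement 3 of Theorem 3.3 holds. ∎

### 4.2 Kernels with power decay

If $k$ is the first index with $T_k=\infty$, then (3.2) places the first infinite $V_j$ between $j=k$ and $j=3k-6$. We do not know whether it is always $V_k$. This is so for the kernels of the following proposition, whose proof is in Section 6 and does not use Proposition 3.2.

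**Proposition 4.3.** Let $C$ satisfy $\mathcal K(\rho)$. Suppose that, for some $\beta>0$, we have $C(x)=O(|x|^{-\beta})$ and
$$
\lim_{\eta\to0}\ \limsup_{R\to\infty}\ R^{-d}\,\big|\{x\in B(0,R):|C(x)|<\eta R^{-\beta}\}\big|=0. \tag{4.2}
$$
Then, for every $k\ge3$, $V_k$ is finite if and only if $k\beta>(k-1)d$.

The Bessel-type kernels of [4, Section 5.1] have the form
$$
C(x)=A\,\frac{J_{\nu}(b|x|)}{|x|^{\nu}},\qquad \nu=\frac{\sigma+d}2,\quad\sigma\ge0,
$$
where $A,b>0$ are such that $\mathcal K(\rho)$ holds. The case $\sigma=0$ contains the most repulsive stationary DPP, for which $\mathcal F(C)$ is the indicator of a ball. When $d=1$, this is the sine process.

**Corollary 4.4.** For a Bessel-type kernel and $k\ge3$, $V_k$ is finite if and only if $k(d-1-\sigma)<2d$. The process is therefore Brillinger mixing if and only if $\sigma\ge d-1$. In particular, the most repulsive DPP is Brillinger mixing for $d=1$. Its first infinite total variation is $V_4$ for $d=2$, and $V_3$ for $d\ge3$.

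*Proof.* We have $J_\nu(r)=\sqrt{2/(\pi r)}\,\big(\cos(r-\theta_\nu)+O(1/r)\big)$ for a constant $\theta_\nu$. So $C(x)=O(|x|^{-\beta})$ with $\beta=(\sigma+d+1)/2$. Outside a ball depending only on $\eta$, the set in (4.2) is contained in $\{|\cos(b|x|-\theta_\nu)|\le A'\eta\}$ for a constant $A'$. The latter set fills a proportion $O(\eta)$ of large balls, so Proposition 4.3 applies. ∎

Brillinger mixing can also fail on the line, and at any prescribed first order $k\ge3$. The Rudin–Shapiro signs $r_n=\pm1$ satisfy $|\sum_{n=1}^Nr_ne^{2i\pi n\xi}|\le5\sqrt N$ for all $N$ and $\xi$ [14]. Let $\beta=1-1/k>1/2$. Summation by parts shows that $\sum r_nn^{-\beta}e^{2i\pi n\xi}$ converges uniformly. We may thus take $b_{\pm n}=\varepsilon r_nn^{-\beta}$ in (4.1), for $n\geq1$ and a small $\varepsilon>0$. Condition (4.2) holds, since the set in it lies within distance $O(\eta)$ of the half-integers. For this kernel, $V_j<\infty$ exactly when $j<k$.

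The limit theorems of [3, Section 4] and [5] take Brillinger mixing as an input, and Theorem 3.3 identifies the kernels for which this input is available. For the other kernels, asymptotic normality may still be obtained by other means. For instance, the central limit theorem of [13, Theorem 4.4] covers the Bessel-type family.

## 5 Proof of Proposition 3.2

### 5.1 Complement on polynomials and cumulant generating series

Let $(t_x)_{x\in E}$ be commuting indeterminates and $\partial_x=\partial/\partial t_x$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Then $\|PQ\|\le\|P\|\|Q\|$, and
$$
\sum_{z\in E}\|\partial_zP\|=j\,\|P\|\qquad\text{if $P$ is homogeneous of degree }j. \tag{5.1}
$$
We need a reverse inequality for products. A proof is included in Section 7.

**Lemma 5.1** (Enflo [7], see also [1]). For all $m,n\ge0$ there is $e(m,n)\in(0,1]$, independent of the number of variables, such that $\|PQ\|\ge e(m,n)\|P\|\|Q\|$ whenever $\deg P\le m$ and $\deg Q\le n$.

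For a formal power series $P$, we write $P_j$ for its homogeneous part of degree $j$. Let $K$ be real and symmetric, let $Z=\operatorname{diag}(t_x)_{x\in E}$, and define
$$
F=\sum_{j\ge1}\frac1j\operatorname{Tr}\big((ZK)^j\big),\qquad G_{xy}=\partial_x\partial_yF,\qquad v_j=\sum_{x\in E^j}|c_j(x)|.
$$

**Lemma 5.2.** The constant term of $G_{xy}$ is $K(x,y)^2$. Moreover, for all $j\ge0$,
$$
\sum_{x,y\in E}\|(G_{xy})_j\|=\frac{v_{j+2}}{j!}, \tag{5.2}
$$
and for all $x,y,z\in E$, distinct or not,
$$
(\partial_zG_{xy})^2=4\,G_{xy}\,G_{xz}\,G_{zy}. \tag{5.3}
$$

*Proof.* By (2.2), $F_j=\frac1{j!}\sum_{x\in E^j}c_j(x)\,t_{x_1}\cdots t_{x_j}$. As $c_j$ is symmetric, tuples giving the same monomial carry the same coefficient. Hence $\|F_j\|=v_j/j!$, and two applications of (5.1) give (5.2).

The matrix $H=\sum_{j\ge0}K(ZK)^j$ is symmetric and has constant term $K$. Differentiating term by term gives $\partial_xF=H_{xx}$ and $\partial_zH_{xy}=H_{xz}H_{zy}$. Therefore
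$$
G_{xy}=H_{xy}^2,\qquad \partial_zG_{xy}=2H_{xy}H_{xz}H_{zy},
$$
which proves the other two claims. ∎

Identity (5.3) is the generating series form of the hyperdeterminantal relation of [9, 16].

### 5.2 Proof of Proposition 3.2

Both sides of (3.1) are continuous in $K$, so we may assume that no entry of $K$ is zero. Set
$$
n=k-3,\qquad \delta=\frac{e(n,n)\,e(2n,n)}8,\qquad M=\frac{3n+1}{\sqrt\delta}.
$$
For $s\in(0,1]$, we measure the low and the high degrees of $G_{xy}$ by
$$
\ell_s(x,y)=\sum_{j=0}^ns^j\|(G_{xy})_j\|,\qquad h_s(x,y)=\sum_{j=n+1}^{3n+1}s^j\|(G_{xy})_j\|.
$$
Both are symmetric in $(x,y)$, and $\ell_s(x,y)\ge K(x,y)^2>0$.

Call the pair $(x,y)$ *$s$-good* if $h_s(x,y)\le\delta\,\ell_s(x,y)$. Call a tuple $s$-good if $(x_p,x_q)$ is $s$-good for all indices $p\ne q$. Every pair is $s$-good for small $s$. For $0<\theta\le1$ we have
$$
h_{\theta s}\le\theta^{n+1}h_s,\qquad \ell_{\theta s}\ge\theta^n\ell_s, \tag{5.4}
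$$
so a good pair remains good when $s$ decreases. Put $w_s(x,y)=\sqrt{\ell_s(x,y)}$ if $(x,y)$ is $s$-good, and $w_s(x,y)=0$ otherwise.

**Lemma 5.3.** If $(x,y)$ is $s$-good, then
$$
\sum_{z\in E}w_s(x,z)\,w_s(z,y)\le\frac Ms\,w_s(x,y).
$$

*Proof.* The seminorm $|P|_s=\sum_{j=0}^{3n}s^j\|P_j\|$ is submultiplicative on formal power series. Write $G_{xy}=G'_{xy}+G''_{xy}$, where $G'_{xy}$ collects the terms of degree at most $n$. For any $s$-good pair, $|G'|_s=\ell_s$ and $|G''|_s\le\delta\ell_s$.

Let $z$ be such that $(x,z)$ and $(z,y)$ are $s$-good, and put $\Lambda=\ell_s(x,y)\,\ell_s(x,z)\,\ell_s(z,y)$. Expand $G_{xy}G_{xz}G_{zy}$ into eight products. The product $G'_{xy}G'_{xz}G'_{zy}$ has degree at most $3n$. Applying Lemma 5.1 twice, after the substitution $t\mapsto st$, shows that its seminorm is at least $8\delta\Lambda$. Each of the seven other products has seminorm at most $\delta\Lambda$. By (5.3),
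$$
|\partial_zG_{xy}|_s^2\ge4\,|G_{xy}G_{xz}G_{zy}|_s\ge4\delta\Lambda .
$$
Consequently
$$
2\sqrt\delta\ w_s(x,y)\,w_s(x,z)\,w_s(z,y)\le|\partial_zG_{xy}|_s .
$$
This also holds for all other $z$, since the left-hand side is then zero. On the other hand, (5.1) and the goodness of $(x,y)$ give
$$
\sum_{z\in E}|\partial_zG_{xy}|_s=\sum_{j=1}^{3n+1}j\,s^{j-1}\|(G_{xy})_j\|\le\frac{3n+1}s\,(\ell_s+h_s)(x,y)\le\frac{2(3n+1)}s\,w_s(x,y)^2 .
$$
Sum the previous inequality over $z$ and divide by $2\sqrt\delta\,w_s(x,y)$. ∎

We now bound the weight of good paths. For $m\ge1$, let $W_{s,m}(x,y)$ be the sum of $\prod_{i=1}^m|K(x_{i-1},x_i)|$ over all $s$-good tuples $(x_0,\dots,x_m)$ with $x_0=x$ and $x_m=y$. We claim that
$$
W_{s,m}(x,y)\le(M/s)^{m-1}\,w_s(x,y). \tag{5.5}
$$
If $(x,y)$ is not $s$-good, the sum is empty. Otherwise $W_{s,1}(x,y)=|K(x,y)|\le w_s(x,y)$. For $m\ge2$, a subtuple of a good tuple is good, so
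$$
W_{s,m}(x,y)\le\sum_{z\in E}W_{s,m-1}(x,z)\,w_s(z,y).
$$
Thus (5.5) follows from Lemma 5.3 by induction on $m$.

To pass to cycles, we let $s$ depend on the tuple. Denote by $s(x,y)$ the largest $s\in\{1,\frac12,\frac14,\dots\}$ for which $(x,y)$ is $s$-good. Given a tuple in $E^k$, choose $p<q$ minimizing $s(x_p,x_q)$. The whole tuple is then $s(x_p,x_q)$-good. Cutting the cycle at $p$ and $q$ gives two good paths, of lengths $q-p$ and $k-q+p$. Hence, by (5.5),
$$
\begin{aligned}
\sum_{x\in E^k}\prod_{i=1}^k|K(x_i,x_{i+1})|
&\le\sum_{p<q}\ \sum_{x,y\in E}W_{s(x,y),\,q-p}(x,y)\,W_{s(x,y),\,k-q+p}(y,x)\\
&\le\binom k2M^{k-2}\sum_{x,y\in E}\frac{\ell_{s(x,y)}(x,y)}{s(x,y)^{k-2}} .
\end{aligned} \tag{5.6}
$$

Fix $(x,y)$ and write $s=s(x,y)$. If $s=1$, the last summand equals $\ell_1(x,y)$. If $s<1$, the pair is not $2s$-good. Since $n+1=k-2$, (5.4) then gives
$$
\ell_s(x,y)\le\ell_{2s}(x,y)<\delta^{-1}h_{2s}(x,y)\le\delta^{-1}(2s)^{k-2}h_1(x,y).
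$$
In both cases the summand is at most $2^{k-2}\delta^{-1}(\ell_1+h_1)(x,y)$. By (5.2), the right-hand side of (5.6) is therefore at most
$$
\binom k2\frac{(2M)^{k-2}}\delta\ \sum_{j=0}^{3n+1}\frac{v_{j+2}}{j!}.
$$
As $3n+3=3k-6$, this proves (3.1) with $\kappa_k=\binom k2(2M)^{k-2}/\delta$. ∎

## 6 Proof of Proposition 4.3

If $k\beta>(k-1)d$, then $C\in L^{k/(k-1)}$. Lemma 3.1 and the bound $V_k\le(k-1)!\,T_k$ show that $V_k<\infty$.

Suppose now that $k\beta\le(k-1)d$, so that $\beta<d$. Fix pairwise disjoint closed balls $B_1,\dots,B_k$ of positive radius in $B(0,1/2)$, and let $U_R=RB_1\times\dots\times RB_k$. There is $\theta>0$ such that $\theta R\le|x_i-x_j|\le R$ on $U_R$ for all $i\ne j$. We test $c_k$ on $U_R$ against
$$
\Phi(x)=\prod_{i=1}^k\operatorname{sgn}C(x_i-x_{i+1}).
$$
In what follows, $A_1$, $A_2$ and the implied constants are positive and do not depend on $R$.

By (4.2), we can fix $\eta>0$ so that, for large $R$, each of the $k$ inequalities $|C(x_i-x_{i+1})|\ge\eta R^{-\beta}$ fails on a proportion at most $1/(2k)$ of $U_R$. Each of the two permutations $i\mapsto i\pm1\pmod k$ in (2.2) therefore contributes to $\int_{U_R}\Phi\,c_k$ the amount
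$$
\int_{U_R}\prod_{i=1}^k|C(x_i-x_{i+1})|\,dx\ge A_1R^{k(d-\beta)}. \tag{6.1}
$$

Any other $\tau\in\mathcal C_k$ has an index $p$ such that $q=\tau(p)\ne p\pm1\pmod k$. In the product $\Phi(x)\prod_iC(x_i-x_{\tau(i)})$, the only factor involving both $x_p$ and $x_q$ is then $C(x_p-x_q)$. Once the other $k-2$ variables are fixed, the integrand takes the form $u(x_p)\,C(x_p-x_q)\,w(x_q)$. Here $u$ and $w$ are supported in $RB_p$ and $RB_q$, and $\|u\|_\infty\|w\|_\infty=O(R^{-(k-1)\beta})$.

By (2.1), the integral in $(x_p,x_q)$ is $O(R^{d-(k-1)\beta})$. The contribution of $\tau$ is thus $O(R^{(k-1)(d-\beta)})$, which is negligible compared with (6.1) because $\beta<d$. It follows that
$$
\int_{U_R}|c_k|\ge A_1R^{k(d-\beta)}\qquad\text{for large }R.
$$
Translating by $x_k$ and dividing by $|RB_k|$, we obtain
$$
\int_{\{|x_1|\ge\theta R\}}|c_k(x_1,\dots,x_{k-1},0)|\,dx_1\dots dx_{k-1}\ge A_2R^{(k-1)d-k\beta}\ge A_2 .
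$$
If $V_k$ were finite, the left-hand side would tend to $0$ as $R\to\infty$. Hence $V_k=\infty$. ∎

## 7 Appendix

Lemma 5.1 is due to Enflo. For completeness we give a short proof by differentiation and induction on the degree, for which no novelty is claimed.

*Proof of Lemma 5.1.* Homogenizing with one extra variable preserves norms and products. We may thus assume that $P$ and $Q$ are nonzero and homogeneous, of degrees $m$ and $n$.

If $S$ is homogeneous of degree $l$ and $r\ge1$, then
$$
(\partial_zS)\,Q^{r+1}=Q\,\partial_z(SQ^r)-r\,(\partial_zQ)\,SQ^r .
$$
By (5.1), this gives
$$
\sum_z\|(\partial_zS)\,Q^{r+1}\|\le(l+2rn)\,\|Q\|\,\|SQ^r\| .
$$
Apply this bound $m$ times, starting from $S=P$ and $r=1$. The derivatives of order $m$ of $P$ are constants, and by (5.1) their absolute values add up to $m!\,\|P\|$. Hence, for a constant $A(m,n)$,
$$
\|P\|\,\|Q^{m+1}\|\le A(m,n)\,\|Q\|^m\,\|PQ\| . \tag{7.1}
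$$

We now argue by induction on $n$, the case $n=0$ being trivial. Assume that the lemma holds for $n-1$ and every $m$. For $r\ge1$, (5.1) and the induction hypothesis give
$$
n\,\|Q^{r+1}\|=\sum_z\|Q^r\,\partial_zQ\|\ge e(rn,n-1)\,\|Q^r\|\;n\,\|Q\| .
$$
Therefore $\|Q^{m+1}\|\ge\|Q\|^{m+1}\prod_{r=1}^me(rn,n-1)$. Inserting this in (7.1) proves the lemma for $n$. ∎
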